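# A Multi-point Convex Lifting for Multi-phase Piecewise Constant Mumford-Shah Segmentation, Exact at Finite Order for Almost Every Smooth Periodic Image

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convex relaxations of the multi-phase piecewise constant Mumford-Shah problem (the continuous Potts model) attach a distribution of labels to each point, and they may fail to return a global solution. We study the relaxation that attaches a joint distribution to each $m$-tuple of points. It is a linear program over measures on finite-dimensional spaces and involves no spatial grid. For smooth periodic data in two or three dimensions and any fixed number of phases, we prove that it is exact at a finite order $m$ whenever the energy grows quadratically with the $L^1$ distance from the optimal segmentation. Triple junctions and tetrahedral points are allowed. Every minimizer of the convex problem is then binary and equal to the global solution. For fixed distinct intensities, we also prove that the growth condition holds almost surely once nondegenerate smooth Gaussian noise, however small, is added to a smooth periodic gray-level image. The order $m$ depends on the image, and we give no bound for it.

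## 1 Introduction

The piecewise constant Mumford-Shah model [16] divides an image into regions of nearly constant intensity and penalizes the size of their interfaces. Even with prescribed intensities the problem is not convex, so descent methods may stop at local solutions. Much work has gone into replacing it by a convex problem with the same solution.

For two phases this was achieved by Chan et al. [6] through the coarea formula. Pock et al. [20] did the same for ordered labels with a total variation penalty, by lifting to a space of higher dimension. Neither argument covers the Potts penalty with three or more phases, whose discrete version is NP-hard [3].

For that case, Zach et al. [24] and Lellmann et al. [12] relaxed the labels to the probability simplex, and Pock et al. [19, 5] found a tighter regularizer based on the paired calibrations of Lawlor and Morgan [11]. These relaxations can have non-binary solutions. Bae et al. [1] gave a test of optimality that can be applied after solving, and Lellmann et al. [13] proved that rounding loses at most a factor of two. Flat planar networks are known to admit local calibrations [8, 18]. Brown, Chan and Bresson [4] interpreted the relaxed labeling as a parametrized measure. They showed that a generalized coarea formula fails for their functional, but suggested that it holds for minimizers, so that convex optimization would find the global solution for most images.

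The goal of this paper is to prove a statement of that kind. It is false for the simplex relaxation, which is never exact when the optimal segmentation has a junction (Proposition 8). It becomes true when the parametrized measure describes $m$ points at a time. For smooth periodic data in dimension two or three, the $m$-point relaxation is exact for all large $m$ if the energy grows quadratically away from the minimizer (Theorem 6). This condition holds almost surely under smooth noise (Theorem 7). To our knowledge, no convex formulation over a finite-dimensional domain was known to be exact for almost all multi-phase images.

The lifting is a continuous version of the Sherali-Adams hierarchy [22]. On a grid, that hierarchy is trivially exact when $m$ reaches the number of pixels, but this says nothing in the continuum. The closest earlier result is Nie's theorem [17] that the semidefinite hierarchy terminates for generic polynomial problems in finitely many variables. In that setting, hierarchies of linear programs do not terminate at interior minimizers [10]. Ours does, although there are infinitely many variables and the interface can move freely. The reason is that the squared displacement of an interface is a *linear* function of the labeling, and this function controls the error made by sampling $m$ points (Lemma 2). Our proof also uses the shortened calibrations and relative energy of Fischer et al. [8], and the idea of rounding by conditioning [2].

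Section 2 states the problem. Section 3 introduces the lifting and two inequalities that it satisfies. Section 4 proves exactness. Section 5 treats noisy images and compares the result with the simplex relaxation, and Section 6 concludes.

## 2 Segmentation problem and one-point relaxations

Let $\Omega=\mathbb R^d/\mathbb Z^d$ with $d\in\{2,3\}$, and let $g_1,\dots,g_k\in C^\infty(\Omega)$ be region descriptors. A *segmentation* $v=(v_1,\dots,v_k)$ consists of characteristic functions of sets of finite perimeter with $\sum_i v_i=1$. We also write $v(x)$ for the label at $x$. The problem is to minimize

$$E(v)=\sum_{i=1}^k\Big(\frac12\int_\Omega|\nabla v_i|+\int_\Omega g_iv_i\,dx\Big).\tag{1}$$

The Mumford-Shah model for an image $I$ has $g_i=\mu(c_i-I)^2$ with $\mu>0$. A minimizer exists by compactness in $BV$. We denote it by $\chi$ and its phases by $\Omega_i$.

The simplex relaxation minimizes the same expression, written $E_\triangle(u)$, over functions $u$ with values in the probability simplex. For $k=2$ it is exact because

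$$E_\triangle(u)=\int_0^1E\big(1_{\{u_1>t\}},1_{\{u_1\le t\}}\big)\,dt.\tag{2}$$

The tight relaxation [19, 5] replaces the perimeter term by the supremum of $\sum_i\int u_i\operatorname{div}X_i$ over vector fields with $|X_i-X_j|\le1$.

We call $\chi$ *nondegenerate* if, for some $c>0$ and all segmentations $v$,

$$E(v)\ge E(\chi)+c\,\|v-\chi\|_{L^1}^2.\tag{3}$$

We write $A\lesssim B$ for $A\le CB$. Constants may depend on $g$, on $\chi$ and on fixed test functions, but never on the order $m$ or on the competitor.

## 3 Extension to several points

### 3.1 Multi-point problem representation

An *$m$-point law* $\phi$ assigns measurably to almost every $(x_1,\dots,x_m)\in\Omega^m$ a probability distribution for the labels $v(x_1),\dots,v(x_m)$. We require that it be invariant under reordering of the points, and that the distribution of the first $m-1$ labels not depend on $x_m$. All marginals are then well defined. We write $\mathbb P$ for these probabilities and put $u_i(x)=\mathbb P[v(x)=i]$. The law need not come from a random segmentation.

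A *statistic* of degree $l\le m$ is an expression

$$R=\int_{\Omega^l}F\big(x_1,\dots,x_l;v(x_1),\dots,v(x_l)\big)\,dx$$

with a bounded kernel $F$. Its mean $\langle R\rangle$ is obtained by averaging $F$ with the $l$-point marginal. Statistics are multiplied by taking tensor products of kernels. We write $R\preceq R'$ if the kernels are ordered, possibly after reordering variables or adding dummy ones. This implies $\langle R\rangle\le\langle R'\rangle$. Note that $\langle R^2\rangle$ can be negative.

An *interface element* is a tuple $\xi=(x,n,i,j)$, where $x\in\Omega$, $i\ne j$, and $n$ is a unit vector pointing into phase $i$. We identify it with $(x,-n,j,i)$. A *lifted field of order $m$* consists of an $m$-point law $\phi$, a finite measure $M\ge0$ on interface elements, and a measurable family of $(m-1)$-point laws $\psi^\xi$. We denote the means for $\psi^\xi$ by $\langle\cdot\rangle_\xi$. There are two constraints. The first is the Gauss-Green formula

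$$\Big\langle R\sum_i\int v_i\operatorname{div}X_i\,dx\Big\rangle=-\int\langle R\rangle_\xi\,(X_i-X_j)(x)\cdot n\;dM(\xi)\tag{4}$$

for all statistics $R$ of degree at most $m-1$ and all smooth vector fields $X_1,\dots,X_k$. By mollification it extends to continuous fields in $W^{1,1}$. The second, for $m\ge2$, says that nearby points carry the same label:

$$\lim_{\sigma\to0}\sigma^{-d}\iint_{|x-x'|<\sigma}\mathbb P[v(x)\ne v(x')]\,dx\,dx'=0.\tag{5}$$

The lifted problem is to minimize

$$E_m=\int dM+\sum_i\int g_iu_i\,dx.\tag{6}$$

The objective and the constraints are linear in the nonnegative variables $\phi$, $M$ and $\psi M$. For $m=1$, minimizing over $M$ gives the tight relaxation by duality.

Every segmentation $v$ gives a lifted field of every order, with $E_m=E(v)$. Its laws are concentrated on the labels of $v$, and $M$ is the area measure of its interface. Taking marginals lowers the order without changing the energy.

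Let $M_i$ be the part of $M$ that involves label $i$, oriented into phase $i$. By (4), $|\nabla u_i|$ is bounded by the spatial marginal of $M_i$. Hence $E_m\ge E_\triangle(u)$.

Lifted fields can be *conditioned*. Let $R\succeq0$ have degree $l<m$ and $\langle R\rangle>0$. Then the means $\langle R\,\cdot\,\rangle/\langle R\rangle$, the measure $\langle R\rangle_\xi M/\langle R\rangle$, and the means $\langle R\,\cdot\,\rangle_\xi/\langle R\rangle_\xi$ form a lifted field of order $m-l$. If several such statistics sum to $1$, then $E_m$ is at least the average of the conditioned energies with weights $\langle R\rangle$. Statistics of mean zero may be discarded.

### 3.2 Two inequalities

The first inequality says that a label can change along a path only by crossing the interface.

**Lemma 1.** *Let $m\ge2$. Let $\Phi$ map a neighborhood of a compact convex set $K\subset\mathbb R^d$ smoothly and diffeomorphically into $\Omega$, and let $A\subset K-K$ be measurable. Then*

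$$\iint_{\substack{y,y'\in K\\ y'-y\in A}}\mathbb P[v(\Phi y)\ne i,\ v(\Phi y')=i]\,dy\,dy'\le\sup_K|\det\nabla\Phi|^{-1}\int_{x\in\Phi(K)}\int_A(n\cdot\nabla\Phi\,\omega)_+\,d\omega\,dM_i,$$

*where $\nabla\Phi$ in the integrand is evaluated at $\Phi^{-1}x$.*

*Proof.* Let $a(y)$ be the mollification of $v_i\circ\Phi$ at a small scale. It is a statistic with $0\preceq a(y)\preceq1$. Apply (4) with $R=1-a(y)$. It shows that the derivative of $\langle(1-a(y))a(y')\rangle$ with respect to $y'$, in the direction $\omega$, is at most the mollified pull-back of $|\det\nabla\Phi|^{-1}(n\cdot\nabla\Phi\,\omega)_+M_i$. Integrate from $y'=y$ to $y'=y+\omega$, and then over $y$ and $\omega$. As the scale tends to zero, the term with $y'=y$ disappears by (5). □

In particular, let $Q$ be a closed cube of side $\ell$, and let $z_{Q,i}=\ell^{-d}\int_Qv_i$. Then

$$\langle z_{Q,i}(1-z_{Q,i})\rangle\lesssim\ell^{1-d}M_i(\{x\in Q\}).\tag{7}$$

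The second inequality says that squares have almost nonnegative mean. Let $\lambda\colon\Omega\to[0,1]$ satisfy $|\{\lambda\le t\}|\lesssim t$. Later it will be the distance to the interface of $\chi$. Put

$$S_\delta=\int_{\{\lambda<\delta\}}1_{\{v\ne\chi\}}\,dx,\qquad V_\delta=\int_{\{\lambda<\delta\}}\lambda\,1_{\{v\ne\chi\}}\,dx.$$

**Lemma 2.** *Every $m$-point law with $m\ge2$ satisfies $\langle S_\delta^2\rangle\lesssim\langle V_\delta\rangle$. If $z$ is a statistic of degree one with $-S_\delta\preceq z\preceq S_\delta$, and $b\in\mathbb R$, then*

$$\langle(z-b)^2\rangle\ge-Cm^{-1/2}\big(\langle V_\delta\rangle+b^2\big).$$

*The constants do not depend on $\delta$.*

*Proof.* Let $p(x)=\mathbb P[v(x)\ne\chi(x)]$. For a pair of points, bound the probability that both labels are wrong by the value of $p$ at the point with the larger $\lambda$. This gives the first claim.

For the second, adjoin to $\{\lambda<\delta\}$ an atom of mass $|b|$. At this atom let $\lambda=|b|$ and $p=1$, and let the kernel be $-\operatorname{sign}b$. The enlarged measure $\varpi$ still satisfies $\varpi\{\lambda\le t\}\lesssim t$. We have $z-b=\int F\,d\varpi$ with $|F|\le1$, and $\int\lambda p\,d\varpi=\langle V_\delta\rangle+b^2=:\mathcal V$.

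Cut the range of $\log\lambda$ into intervals of length $L\ge1$, with a uniformly random shift. This divides the points into blocks. Two points with $\lambda'\le\lambda$ are separated with probability at most $L^{-1}\log(\lambda/\lambda')$, and

$$\int_{\{\lambda'\le\lambda\}}\log(\lambda/\lambda')\,d\varpi'\lesssim\lambda.$$

Hence, for some shift, pairs from different blocks contribute at most $C\mathcal V/L$ in absolute value to $\langle(z-b)^2\rangle$.

For a block $B$, put $z_B=\int_BF\,d\varpi$ and $J=\int_B\lambda^{-1}d\varpi\lesssim L$. Draw $m$ independent points from the probability measure $(J\lambda)^{-1}\varpi$ on $B$. Their labels have a genuine joint distribution, so the square of $\frac Jm\sum_a\lambda(x_a)F(x_a;v(x_a))$ has nonnegative expectation. Expanding the square gives

$$\Big(1-\frac1m\Big)\langle z_B^2\rangle+\frac Jm\int_B\lambda p\,d\varpi\ge0.$$

Sum over the blocks and take $L=\sqrt m$. □

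## 4 Exactness at finite order

We work under a condition that appears weaker than (3). Let $c_1,\dots,c_k$ be distinct numbers, and let $\zeta_1,\zeta_2,\dots$ span a dense subspace of $C(\Omega)$. Assume that there are constants $\gamma_a>0$ such that

$$E(v)-E(\chi)\ge\gamma_a\Big(\sum_ic_i\int\zeta_a(v_i-\chi_i)\,dx\Big)^2\quad\text{for all }v\text{ and all }a.\tag{8}$$

This implies that $\chi$ is the only minimizer. The condition is first used at the end of Section 4.3.

### 4.1 Structure of the optimal segmentation

Since $g$ is bounded, $\chi$ is an almost minimizer of perimeter. Taylor's theorem [23], in the form of [14, Theorem 1.1 and (2.12)], describes the interface $\Gamma$ of such a partition in three dimensions. Near each of its points, $\Gamma$ is the image of its tangent cone under a $C^{1,\alpha}$ diffeomorphism, for some $\alpha\in(0,1)$. This cone is a plane, three half-planes meeting at $120^\circ$, or the cone over the edges of a regular tetrahedron. For $d=2$ we apply the theorem to the product of $\chi$ with a circle.

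Let $\Sigma$ be the set of junction points, and let $Z\subset\Sigma$ be the finite set of tetrahedral points. Let $\Gamma_{ij}$ be the open sheet between $\Omega_i$ and $\Omega_j$, with unit normal $\nu=\nu_{ij}$ pointing into $\Omega_i$. The first variation gives $\operatorname{div}_\Gamma\nu_{ij}=g_i-g_j$.

Let $r\colon\Omega\to[0,1]$ be smooth and positive off $Z$, and equal to $\operatorname{dist}(\cdot,Z)$ near $Z$. Put

$$w=r^{\alpha-2},\qquad\rho=\operatorname{dist}(\cdot,\Sigma),\qquad\lambda=\min\{1,\operatorname{dist}(\cdot,\Gamma)\}.$$

We need higher derivatives, with a rate near $Z$. Smoothness up to a triple junction is due to Kinderlehrer, Nirenberg and Spruck [9], and the rescaling near $Z$ follows Milman and Neeman [15]. We recall the argument for our variable mean curvature.

Suppose that three sheets are $C^{1,\alpha}$-close, in a unit ball, to three half-planes at $120^\circ$. Extend them as graphs $G_a(s,t)$ over the three planes, with $s$ along the axis and cyclically oriented normals. The coordinate $t$ of a point relative to plane $a$ is a linear function $L_a$ of its three heights. The contraction principle gives functions $h_a=G_a(s,t+L_a(h))$, which parametrize all three sheets over $\{t\ge0\}$. They satisfy

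$$\operatorname{div}\big(\nabla h_a+O(|\nabla h|^2)\big)=O(g),$$

with $h_1+h_2+h_3=0$ and $\partial_t(h_a-h_b)=O(|\nabla h|^2)$ at $t=0$. All remainders are smooth in their arguments. This is a small perturbation of one Dirichlet problem and two Neumann problems for the Laplacian. Apply the $C^{1,\alpha}$ Schauder estimates to difference quotients in $s$, absorb the perturbation, recover the derivatives in $t$ from the equation, and iterate. In a smaller ball, each $C^j$ norm of $h$ is then bounded by a multiple of $\|h\|_{C^{1,\alpha}}+\|g\|_{C^j}$. The same holds for a single sheet.

At distance $r$ from a point of $Z$, magnify by $1/r$. The interface is then within $O(r^\alpha)$ of its tangent cone in $C^{1,\alpha}$, and the data are $O(r)$. Hence the interface is within $O(r^\alpha)$ of the cone in every $C^j$.

We record this in terms of functions $f_1,\dots,f_k$. Cover $\Omega\setminus Z$ by small balls that contain zero, one or three sheets. Near $Z$, take radii comparable to $r$, with bounded overlap. In each ball choose smooth functions $f_i$ whose largest members, at every point, are those of the adjacent phases. For three sheets, one defining function vanishes on the junction, so it is a combination of the other two with smooth negative coefficients. After absorbing these coefficients, the three functions sum to zero and can serve as the differences $f_{ij}=f_i-f_j$. Near $Z$, make these choices within $O(r^\alpha)$, after rescaling, of the linear functions that describe the cone. Give absent labels the value $-1$ and glue with a partition of unity. We obtain $f\in C^1(\Omega;\mathbb R^k)$ with

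$$\Omega_i=\{f_i>\max_{j\ne i}f_j\},\qquad|\nabla^jf|\lesssim r^{1+\alpha-j}\quad(j\ge2).\tag{9}$$

Put $D_i=\max_jf_j-f_i$ and $\mathcal I(p)=\{i:D_i(p)=0\}$. The gradients $\nabla f_i(p)$ with $i\in\mathcal I(p)$ form a nondegenerate regular simplex. Near $p$, and for distinct $i,j\in\mathcal I(p)$, the field $N_{ij}=\nabla f_{ij}/|\nabla f_{ij}|$ extends $\nu_{ij}$, and $\operatorname{dist}(\cdot,\Gamma_{ij})\lesssim D_i+D_j$. Also $\lambda\lesssim D_i$ outside $\Omega_i$.

We will use the statistics

$$S=\int1_{\{v\ne\chi\}}\,dx,\qquad V=\sum_i\int D_iv_i\,dx.$$

They satisfy $V\preceq CS$ and $V_\delta\preceq CV$. Lemma 2 gives $\langle S^2\rangle\lesssim\langle V\rangle$, and $|\{\lambda\le t\}|\lesssim t$ gives $\|u-\chi\|_{L^1}^2\lesssim\langle V\rangle$.

### 4.2 An approximate calibration

**Lemma 3.** *There are continuous vector fields $q_i\in W^{1,1}(\Omega)$ with the following properties, where $q_{ij}=q_i-q_j$.*

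*(a) We have $q_{ij}=\nu_{ij}$ on $\Gamma_{ij}$, and $1-|q_{ij}|^2$ is comparable to $\min\{1,w(D_i^2+D_j^2)\}$. Near a point $p$ with $i,j\in\mathcal I(p)$, we have $|q_{ij}-N_{ij}|^2\lesssim1-|q_{ij}|^2$.*

*(b) Put $\theta_i=g_i-\operatorname{div}q_i$ and $\vartheta_i=\theta_i-\theta_{\chi(x)}$. Then $|\vartheta_i|\lesssim w\min\{D_i,r\}$.*

*(c) In normal coordinates $x=s+t\nu(s)$ near a compact part of $\Gamma_{ij}$, we have $q_{ij}=\hat q+t^2Y$. Here $\hat q$ is a smooth unit field, and $Y$ is smooth up to $t=0$ from each side. The quantities $W=\partial_t\hat q$ and $\kappa=-\partial_t(g_i-g_j-\operatorname{div}\hat q)$ at $t=0$ satisfy $|W|^2+|\kappa|\lesssim w$.*

*Proof.* We first construct continuous fields $\bar q_i$ with $|\bar q_i|\le3/4$ and $|\nabla^l\bar q_i|\lesssim r^{\alpha-l}$ for $l=1,2$, such that

$$\bar q_{ij}=\nu,\qquad\nu\cdot\partial_\nu\bar q_{ij}=0\qquad\text{on }\Gamma_{ij}.\tag{10}$$

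A partition of unity preserves (10), so we work in the balls of Section 4.1. With one sheet, take $\bar q_i=-\bar q_j=N_{ij}/2$.

With three sheets, the sum $N_{12}+N_{23}+N_{31}$ vanishes on $\Sigma$. It therefore equals $f_{12}A+f_{23}B$ for smooth fields $A$ and $B$. Its divergence on $\Sigma$ is $(g_1-g_2)+(g_2-g_3)+(g_3-g_1)=0$, so $A\cdot N_{12}+B\cdot N_{23}=0$ there. Choose $P$ in the span of $N_{12}$ and $N_{23}$ with

$$(A+P)\cdot N_{12}=(B+P)\cdot N_{23}=0.$$

Then $P\cdot N_{31}$ vanishes on $\Sigma$, so it equals $bf_{12}+b'f_{31}$ for smooth $b$ and $b'$. Choose $P'$ in the same span with $P'\cdot N_{12}=0$ and $P'\cdot N_{31}=1$. Set

$$\bar q_{12}=N_{12}-f_{12}(A+P+bf_{31}P'),\qquad\bar q_{23}=N_{23}-f_{23}(B+P),$$

$$\bar q_{31}=N_{31}-f_{31}(P-bf_{12}P').$$

These fields sum to zero and satisfy (10). We choose $\bar q_1,\bar q_2,\bar q_3$ with these differences and with mean zero. All other fields are zero.

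Near a point of $Z$ we use instead the centered tetrahedron whose edges are the six normals at that point. In each ball, shift the fields of the phases present so that their mean is that of the corresponding vertices. The remaining labels of the four receive their own vertices. The corrections above are linear in $N_{12}+N_{23}+N_{31}$, so the fields differ from the vertices by $O(r^\alpha)$ in the rescaled $C^2$ norm. The vertices have length $\sqrt{3/8}<3/4$. This completes the construction of $\bar q$.

By (10), $1-|\bar q_{ij}|^2$ vanishes on $\Gamma_{ij}$ together with its gradient. The quantities $\bar q_{ij}-N_{ij}$ and $g_i-g_j-\operatorname{div}\bar q_{ij}$ also vanish there. Near $p$, for $i,j\in\mathcal I(p)$ and $D=D_i+D_j$, it follows that

$$\big|1-|\bar q_{ij}|^2\big|\lesssim wD^2,\qquad|\bar q_{ij}-N_{ij}|\lesssim r^{\alpha-1}D,\qquad|g_i-g_j-\operatorname{div}\bar q_{ij}|\lesssim wD.$$

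We use Taylor's formula where $\operatorname{dist}(\cdot,\Gamma_{ij})<r/2$, and the size bounds elsewhere.

Now put $q_i=\eta_i\bar q_i$, where $\eta_i=(1-\Lambda wD_i^2)_+$ and $\Lambda$ is a large constant. If $D_i\ge D_j$, then

$$|q_{ij}|\le\eta_i|\bar q_{ij}|+\tfrac34(1-\eta_i).$$

This is at most $3/4$ when $\eta_i=0$, and at most $1-(\Lambda/4-C)wD_i^2$ otherwise. Together with the preceding bounds, this proves (a). For (b), note that the cutoff changes the divergence by $O(wD_i)$ when $i\in\mathcal I(p)$, and that $|\vartheta_i|\lesssim r^{\alpha-1}$ everywhere. For (c), take $\hat q=\bar q_{ij}/|\bar q_{ij}|$. □

Define the *excess* of an interface element by

$$e(\xi)=1-q_{ij}\cdot n=\tfrac12|n-q_{ij}|^2+\tfrac12(1-|q_{ij}|^2),\tag{11}$$

and put $T=\int e\,dM$. By (a), $D_i^2+D_j^2\lesssim e$, and $|n-N_{ij}|^2\lesssim e$ near any $p$ with $i,j\in\mathcal I(p)$. Near $p$, the excess is bounded below for every element that involves a label outside $\mathcal I(p)$.

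Apply (4) with $R=1$ and $X=q$, both to a lifted field and to $\chi$. This gives

$$E_m-E(\chi)=T+\sum_i\int\vartheta_iu_i\,dx.\tag{12}$$

The last term cannot concentrate at the junctions.

**Lemma 4.** *There is a function $\epsilon(\sigma)$, tending to zero as $\sigma\to0$, such that every lifted field satisfies*

$$\sum_i\int_{\{\rho<\sigma\}}w\min\{D_i,r\}\,u_i\,dx\le\epsilon(\sigma)\,(T+\langle V\rangle).$$

*Proof.* It suffices to work in small balls centered at points $p\in\Sigma$ and containing no point of $Z$ other than $p$. Let $\zeta$ be a cutoff in such a ball that equals $1$ near $p$.

If $i\notin\mathcal I(p)$, then $\int|\nabla(\zeta u_i)|\lesssim T+\langle V\rangle$. Since $r^{\alpha-1}\in L^d$, the claim follows from the Sobolev and Hölder inequalities.

If $i\in\mathcal I(p)$, number the other labels in $\mathcal I(p)$ as $1,\dots,J$, where $J\in\{2,3\}$. Use coordinates $y_j=f_j-f_i$, completed by one more coordinate if $J<d$. On $\Omega_1$ we have $y_1=D_i$, and $y_1-y_j=D_j$ for $2\le j\le J$. Put $\gamma=1-\alpha/4$.

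- For $J=2$, let $F_2=D_2^\gamma$ and $G=(y_1)_+^2$.
- For $J=3$, let $R=y_1+D_2+D_3$, which is comparable to $r$ on $\Omega_1$. Let $F_j=D_j^\gamma R^{\alpha/2-1-\gamma}$ and $G=(y_1)_+^2|y|^{\alpha-2}$.

In these coordinates define a vector field by $X^1=-G$ and $X^j=-G-y_1F_j1_{\Omega_1}$ for $2\le j\le J$. Any remaining component is zero. Then

$$|X|^2\le-CX^j\qquad(1\le j\le J).\tag{13}$$

The normal component of $X$ does not jump across $\partial\Omega_1$, and $|\nabla G|\lesssim wD_i$.

For $J=3$, put $a_j=D_j/R$, so that $a_2+a_3\le1$. Chebyshev's sum inequality gives $\sum a_j^\gamma\le\frac12\sum a_j^{\gamma-1}$. The terms $F_j$ therefore contribute to the divergence

$$y_1R^{\alpha/2-2}\sum_{j=2}^3\Big(\gamma a_j^{\gamma-1}-\big(1+\gamma-\tfrac\alpha2\big)a_j^\gamma\Big)\ge\frac\alpha8\,y_1R^{\alpha/2-2}\sum_{j=2}^3a_j^{-\alpha/4}.$$

For $J=2$ the contribution is $\gamma y_1D_2^{-\alpha/4}$. At each junction point in the ball one of $D_2,\dots,D_J$ vanishes, so their minimum is $O(\rho)$. In both cases,

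$$\operatorname{div}_y(\zeta X)\ge c\,\zeta\,w\rho^{-\alpha/4}D_i1_{\Omega_1}-CwD_i.$$

Mollify $\zeta X$. This preserves (13), which defines a convex set containing $0$. Transfer the result to $\Omega$ as $\tilde X=|\det\nabla y|(\nabla y)^{-1}(\zeta X)$, which multiplies its divergence by $|\det\nabla y|$. For $j\le J$ we have $N_{ij}=-\nabla y_j/|\nabla y_j|$, so (13) gives $\tilde X\cdot N_{ij}\ge c|\tilde X|^2$. Hence

$$-\tilde X\cdot n\lesssim|n-N_{ij}|^2\lesssim e.$$

For the other pairs involving $i$, the same bound by $e$ holds because $X$ is bounded. Thus (4) gives $\int u_i\operatorname{div}\tilde X\lesssim T$.

Remove the mollification and sum over the choice of the label called $1$. We obtain

$$\int\zeta w\rho^{-\alpha/4}D_iu_i\lesssim T+\int_{\operatorname{supp}\zeta}wD_iu_i.$$

The last integral can be absorbed on the left where $\zeta=1$ and $\rho$ is small. Elsewhere $w$ is bounded, and it contributes $O(\langle V\rangle)$. The claim follows, with the factor $\sigma^{\alpha/4}$ in this case. □

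In particular, (12) gives

$$E_m-E(\chi)\ge\tfrac12T-C\langle V\rangle.\tag{14}$$

### 4.3 The second variation

Call a family of functions $h_{ij}=-h_{ji}\in H^1(\Gamma_{ij})$ *balanced* if the traces satisfy $h_{ij}+h_{jl}+h_{li}=0$ on every triple junction. Put

$$\mathcal Q(h)=\sum_{i<j}\int_{\Gamma_{ij}}|\nabla h+hW|^2+\kappa h^2.$$

Since $w\in L^p(\Gamma)$ for some $p>1$, this form is continuous on $H^1$.

Let $\varphi_1,\dots,\varphi_k$ be smooth functions vanishing near $Z$. Let $\chi^\tau$ select the largest of the functions $f_i+\tau\varphi_i$. To first order, its sheets are the graphs $t=-\tau h$, where $h_{ij}=(\varphi_i-\varphi_j)/|\nabla f_{ij}|$ is balanced.

We evaluate (12) for $\chi^\tau$. Within distance $O(\tau)$ of $\Sigma$ the contribution is $O(\tau^3)$. Elsewhere the contribution per unit area is uniformly $O(\tau^2)$. By Lemma 3(c),

$$\tfrac12(1-|q_{ij}|^2)=-t^2Y\cdot\nu+O(|t|^3),\qquad\theta_i-\theta_j=-\kappa t-2tY\cdot\nu+O(t^2).\tag{15}$$

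Also $n-q_{ij}=\tau(\nabla h+hW)+O(\tau^2)$. The two terms containing $Y$ cancel after integration in $t$, and so

$$E(\chi^\tau)-E(\chi)=\tfrac12\tau^2\mathcal Q(h)+o(\tau^2).\tag{16}$$

These particular functions $h$ are dense among balanced functions. Indeed, Hardy's inequality gives $h/(r\log r)\in L^2$ near $Z$, so we may cut off there by a function of $\log\log(1/r)$. Near a triple junction, identify the three sheets with one half-space. Split the vector $(|\nabla f_{ij}|h_{ij})$ into its mean and a part with sum zero. The mean has zero trace, so it is approximated by functions vanishing near $\Sigma$. The other part is approximated by smooth functions that are constant in the transverse variable near $\Sigma$. Both approximations have the form $\varphi_i-\varphi_j$.

Now (8) and (16) give, for every balanced $h$,

$$\tfrac12\mathcal Q(h)\ge\gamma_a\Big(\sum_{i<j}(c_i-c_j)\int_{\Gamma_{ij}}\zeta_ah_{ij}\Big)^2.$$

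The sheets are disjoint and the $\zeta_a$ have dense span. Therefore

$$\mathcal Q(h)>0\quad\text{for every nonzero balanced }h.\tag{17}$$

### 4.4 The local estimate

The main step is to show that lifted fields of high order obey this second variation.

**Proposition 5.** *There are $m_0$ and $\gamma_0,C_0>0$ such that every lifted field of order at least $m_0$ satisfies*

$$E_m-E(\chi)\ge\gamma_0\langle V\rangle-C_0\langle S^4\rangle.$$

*Proof.* Otherwise, for every large $m$ there is a lifted field of order $m$ with

$$E_m-E(\chi)<m^{-1}\langle V\rangle-m\langle S^4\rangle.$$

Put $\varepsilon=\langle V\rangle$. By (14), we have $\varepsilon>0$, $T\lesssim\varepsilon$ and $\langle S^4\rangle=o(\varepsilon)$. All limits below are taken as $m\to\infty$ along a subsequence, with test functions fixed.

*Step 1: errors far from the interface.* Fix $\delta>0$ and take a grid of side $\ell\ll\delta$. Let $Q$ be a cube that meets $\{D_i>\delta\}$, and put $z=z_{Q,i}$. Then $z\preceq3z(1-z)+z^4$ and $z\preceq\ell^{-d}S$. On $Q$, elements involving $i$ have $e\gtrsim\delta^2$. Summing (7) over these cubes gives

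$$\int_{\{D_i>\delta\}}u_i\lesssim\ell\delta^{-2}T+C_\ell\langle S^4\rangle.$$

Since $\ell$ is arbitrary, the left side is $o(\varepsilon)$. We can therefore choose $\delta=\delta_m\to0$ such that

$$S_{\rm far}=\sum_i\int_{\{D_i>\delta^2\}}v_i\quad\text{satisfies}\quad\langle S_{\rm far}\rangle=o(\varepsilon).\tag{18}$$

*Step 2: height functions.* For $s\in\Gamma_{ij}$ with $i<j$, put

$$H(s)=\int_{-\delta}^\delta(v_i-\chi_i)(s+t\nu)\,dt,\qquad B(s)=-2\int_{-\delta}^\delta t\,(v_i-\chi_i)(s+t\nu)\,dt.$$

For bounded $\zeta$ with compact support in $\Gamma\setminus\Sigma$, let $z_\zeta=\int\zeta H\,ds$. Its kernel is dominated by that of $CS_\delta$, and $S_\delta\preceq C\delta$.

Bound a joint probability by the probability at the point with the larger $|t|$. This gives $|\langle H(s)H(s')\rangle|\le\langle B(s)\rangle+\langle B(s')\rangle$, and hence

$$|\langle z_\zeta z_{\zeta'}\rangle|\lesssim\varepsilon\big(\|\zeta\|_\infty\|\zeta'\|_1+\|\zeta\|_1\|\zeta'\|_\infty\big).$$

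So we may assume that $\mathcal G(\zeta,\zeta')=\lim\varepsilon^{-1}\langle z_\zeta z_{\zeta'}\rangle$ exists for all such functions. By Lemma 2, the form $\mathcal G$ is positive semidefinite.

Apply the Gram-Schmidt process, modulo null vectors, to a countable dense family of smooth functions. This gives a finite or countable $\mathcal G$-orthonormal basis $\zeta^a$. Write $z^a=z_{\zeta^a}$. By the last bound and the Radon-Nikodym theorem, there are $h^a\in L^1_{\rm loc}(\Gamma\setminus\Sigma)$ with

$$\mathcal G(\zeta^a,\zeta)=\int h^a\zeta,\qquad\mathcal G(\zeta,\zeta)=\sum_a\Big(\int h^a\zeta\Big)^2.$$

Let $\varphi_1,\dots,\varphi_k$ be continuous functions supported away from $\Sigma$. Then

$$\Big\langle z^a\sum_i\int\varphi_i(v_i-\chi_i)\Big\rangle=\varepsilon\sum_{i<j}\int_{\Gamma_{ij}}(\varphi_i-\varphi_j)h^a+o(\varepsilon).\tag{19}$$

Indeed, take $\zeta=\varphi_i-\varphi_j$ on $\Gamma_{ij}$. The second factor on the left differs from $z_\zeta$ by a kernel dominated by $o(1)S_\delta+CS_{\rm far}$.

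*Step 3: second moments.* Let $\beta$ be the weak limit of $\varepsilon^{-1}\langle B(s)\rangle\,ds$ on $\Gamma\setminus\Sigma$. By Lemma 4 and (18), we have $\beta\ne0$ and $\int w\,d\beta<\infty$. We claim that

$$\beta=\sum_a(h^a)^2\,ds.\tag{20}$$

Take an area-preserving chart of $\Gamma_{ij}$, and a cube $U$ in it with $\beta(\partial U)=0$. Divide $U$ into dyadic cubes $Q$ of side $\ell$. Put

$$K(s,s')=\iint_{-\delta<t'<t<\delta}\big(1-v_i(s,t)\big)v_i(s',t')\,dt\,dt'.$$

Substituting $v_i=1_{\{t>0\}}+(v_i-\chi_i)$ gives the identity

$$\tfrac12\big(B(s)+B(s')\big)-H(s)H(s')=K(s,s')+K(s',s).$$

Apply Lemma 1 to $Q\times[-\delta,\delta]$ in normal coordinates, with $A$ the set of displacements whose last coordinate $\omega_d$ is negative. Here

$$n\cdot\nabla\Phi\,\omega\le C\ell|n-\nu|-|\omega_d|\,n\cdot\nu.$$

For $\delta\le\ell$, the integral over $A$ of the positive part is $O(\ell^{d+1}|n-\nu|^2)$. To see this, consider separately $|n-\nu|\le1/2$ and $|n-\nu|>1/2$. Since $|n-\nu|^2\lesssim e$ for all elements involving $i$ in this region,

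$$0\le\int_U\langle B\rangle-\sum_Q|Q|^{-1}\langle z_{1_Q}^2\rangle\lesssim\ell^2T.$$

Divide by $\varepsilon$ and pass to the limit. We find that $\beta(U)$ differs by $O(\ell^2)$ from $\sum_a\sum_Q|Q|^{-1}(\int_Qh^a)^2$. As $\ell\to0$, this sum increases to $\sum_a\int_U(h^a)^2$. This proves (20).

*Step 4: averaging over the interface.* Let $R$ be $V_\delta$ or a product $z^az^b$, and let $F$ be smooth on $\Omega$. We claim that

$$\int F(x)\langle R\rangle_\xi\,dM=\langle R\rangle\int_\Gamma F+o(\varepsilon).\tag{21}$$

The kernel of $R$ is dominated by that of a statistic $R'$, equal to $V_\delta$ or $CS_\delta^2$. It satisfies $R'\preceq C\delta^2$ and $\langle R'\rangle\lesssim\varepsilon$.

Write $1=e+q_{ij}\cdot n$ in the integral. The first part contributes $O(\delta^2T)$. By (4), the second contributes

$$-\sum_i\int\langle R\,v_i(x)\rangle\operatorname{div}(Fq_i)\,dx.$$

The function $\langle R\,(v_i-\chi_i)(x)\rangle$ is bounded by $C\varepsilon$. Its $L^1$ norm is at most

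$$\langle R'S\rangle\lesssim\delta^2\langle R'\rangle+\delta^2\langle S_{\rm far}\rangle=o(\varepsilon).$$

Since $\operatorname{div}(Fq_i)\in L^1$, we may replace $v_i$ by $\chi_i$ with error $o(\varepsilon)$. The Gauss-Green formula for $\chi$ now gives (21).

*Step 5: gradients.* Take finitely many smooth tangent fields $X_a$ with compact support in $\Gamma\setminus\Sigma$. Extend them to small neighborhoods of their supports so that $X_a\cdot\hat q=0$. On the sheets we then have $\operatorname{div}X_a=\operatorname{div}_\Gamma X_a-X_a\cdot W$.

Use (4) with $R=z^a$, assigning the part of $X_a$ near $\Gamma_{ij}$, $i<j$, to label $i$. Since $|\langle z^a\rangle_\xi|\lesssim\delta$, elements whose labels are not those of the nearby sheet contribute $O(\delta T)$. The difference between $\hat q$ and $q_{ij}$ also contributes $O(\delta T)$. Put $\mathbf z(x)=\sum_az^aX_a(x)$. Then (19) gives

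$$\varepsilon\sum_a\int_\Gamma h^a(X_a\cdot W-\operatorname{div}_\Gamma X_a)=\int\langle\mathbf z(x)\rangle_\xi\cdot(n-q_{ij})\,dM+o(\varepsilon).$$

Apply Lemma 2 to the law $\psi^\xi$, one coordinate at a time:

$$2\langle\mathbf z\rangle_\xi\cdot(n-q_{ij})\le\langle|\mathbf z|^2\rangle_\xi+|n-q_{ij}|^2+Cm^{-1/2}\big(\langle V_\delta\rangle_\xi+e\big).$$

By (21) and orthonormality, the first term on the right integrates to $\varepsilon\sum_a\int_\Gamma|X_a|^2+o(\varepsilon)$. The last integrates to $o(\varepsilon)$. Taking the supremum over the fields $X_a$ yields

$$\sum_a\int_\Gamma|\nabla h^a+h^aW|^2\le\liminf\varepsilon^{-1}\int|n-q_{ij}|^2\,dM.\tag{22}$$

Together with (20) and $|W|^2\lesssim w$, this shows that $h^a\in H^1$.

*Step 6: junctions.* Work near a point of $\Sigma\setminus Z$ with labels $1,2,3$. Let $\zeta$ be a test function supported there, and let $\varsigma$ be a smooth function whose gradient on $\Sigma$ is the unit tangent. The fields

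$$P_i=\nabla(\zeta f_i)\times\nabla\varsigma\qquad(i=1,2,3)$$

are divergence free. For $d=2$, use instead the rotated gradient of $\zeta f_i$. On $\Gamma_{ij}$ the field $P_i-P_j$ is tangent. Everywhere we have

$$|(P_i-P_j)\cdot n|\lesssim|f_{ij}|+|n-N_{ij}|\lesssim\sqrt e.$$

Let $\eta_\sigma$ be a cutoff in $\rho/\sigma$ that equals $1$ for $\rho\le\sigma$ and $0$ for $\rho\ge2\sigma$. Use (4) with $R=z^a$ and $X_i=\eta_\sigma P_i$. Other labels again contribute $O(\delta T)$. Lemma 2, with $b=\pm\sqrt{\sigma e}$, gives

$$2\sqrt{\sigma e}\,|\langle z^a\rangle_\xi|\le\langle(z^a)^2\rangle_\xi+\sigma e+Cm^{-1/2}\big(\langle V_\delta\rangle_\xi+e\big).$$

Integrate this against $\eta_\sigma M$ and use (21). It follows that the right side of (4) is $O(\sigma^{1/2}\varepsilon)+o(\varepsilon)$. Evaluating the left side by (19), we obtain

$$\Big|\sum_{ij\in\{12,23,31\}}\int_{\Gamma_{ij}}h^a_{ij}\,\nabla\eta_\sigma\cdot(P_i-P_j)\Big|\lesssim\sigma^{1/2}.$$

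On $\Sigma$, the field $P_i-P_j$ is $\zeta|\nabla f_{12}|$ times the unit conormal of $\Gamma_{ij}$, with a sign common to the three sheets. Letting $\sigma\to0$ gives

$$\int_\Sigma\zeta|\nabla f_{12}|\,(h^a_{12}+h^a_{23}+h^a_{31})=0.$$

Thus each $h^a$ is balanced.

*Step 7: the remaining terms.* Let $0\le\zeta\le1$ be smooth with compact support in $\Gamma\setminus\Sigma$, and equal to $1$ where $\rho\ge\sigma/2$. Extend it constantly along normals. Let $\eta(t)$ be a cutoff that equals $1$ for $|t|\le\delta/2$ and $0$ for $|t|\ge\delta$.

Use $1-|q_{ij}|^2\ge0$ and (15). Then apply (4), with $R=1$, to the field $\zeta\eta t^2Y$. This gives

$$\tfrac12\int(1-|q_{ij}|^2)\,dM\ge-\sum_{i<j}\int\zeta\eta t^2Y\cdot n\,dM_i+o(\varepsilon)=\sum_{i<j}\int2\zeta t\,Y\cdot\nu\,(u_i-\chi_i)\,dx+o(\varepsilon).$$

The integrals in these sums are over the tubes $|t|<\delta$ around $\Gamma_{ij}$. Replacing $\nu$ by $n$ costs $O(\delta T)$, and the derivative of $\eta$ is handled by (18).

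By (15), (18) and Lemma 4,

$$\sum_i\int\vartheta_iu_i\ge\sum_{i<j}\int\zeta\,(-\kappa t-2tY\cdot\nu)(u_i-\chi_i)\,dx-C\epsilon(\sigma)\varepsilon+o(\varepsilon).$$

When we add the two estimates, the terms containing $Y$ cancel. What remains of the integrals is $\frac\varepsilon2\int\zeta\kappa\,d\beta+o(\varepsilon)$.

Insert these bounds and (22) into (11) and (12), and let $\sigma\to0$. Using (20) and $\int|\kappa|\,d\beta<\infty$, we get

$$0\ge\limsup\frac{2(E_m-E(\chi))}{\varepsilon}\ge\sum_a\mathcal Q(h^a).$$

By (17), every $h^a$ vanishes. Then $\beta=0$ by (20), which contradicts Step 3. □

### 4.5 From the local estimate to a global solution

It remains to remove the term $\langle S^4\rangle$. We first show that for each $\sigma>0$ there is $\gamma\in(0,1]$ such that all lifted fields of sufficiently high order satisfy

$$E_m-E(\chi)\ge\gamma\,(\langle S\rangle-\sigma).\tag{23}$$

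By uniqueness and compactness in $BV$, we can choose $\gamma$ so that $E(v)-E(\chi)>\gamma(S(v)-\sigma/2)$ for every segmentation $v$. There is then a constant $C_\sigma$ such that every simplex-valued $u$ satisfies

$$E_\triangle(u)-E(\chi)\ge\gamma\Big(\tfrac12\|u-\chi\|_{L^1}-\tfrac\sigma2\Big)-C_\sigma\int(1-\max_iu_i).\tag{24}$$

Otherwise, a sequence of counterexamples with $C_\sigma\to\infty$ would be bounded in $BV$. It would have a binary limit that violates the strict inequality.

Take a grid of side $\ell$. Condition on the statistics $\prod_Qz_{Q,i(Q)}$, one for each assignment of a label $i(Q)$ to every cube. These statistics sum to $1$. Apply (24) to each conditioned field and average. The average of the last integral is at most

$$\sum_{Q,i}\ell^d\langle z_{Q,i}(1-z_{Q,i})\rangle\lesssim\ell\int dM$$

by (7). If $E_m\ge E(\chi)+1$, then (23) is trivial. Otherwise $\int dM$ is bounded, and (23) follows by taking $\ell$ small and $m>\ell^{-d}$.

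Since $\langle S^2\rangle\lesssim\langle V\rangle$, Proposition 5 can be written, with some $\gamma_1>0$, as

$$E_m-E(\chi)\ge\gamma_1\langle V+S^2\rangle-C_0\langle S^4\rangle.\tag{25}$$

Fix $\sigma<1/5$ with $C_0(5\sigma)^2\le\gamma_1/2$, and let $\gamma$ be as in (23). For a large integer $N$ put

$$b(x)=\sum_{l\ge4\sigma N}\binom Nlx^l(1-x)^{N-l},\qquad a(x)=1-b(x).$$

Both $a(S)$ and $b(S)$ have nonnegative kernels. Apply (25) to the field conditioned on $a(S)$, and (23) to the field conditioned on $b(S)$. For $m$ large, this gives

$$E_m-E(\chi)\ge\gamma_1\langle a(S)V\rangle+\tfrac\gamma2\langle b(S)S\rangle+\langle p(S)\rangle,$$

where

$$p(x)=a(x)(\gamma_1x^2-C_0x^4)+\gamma\,b(x)\big(\tfrac x2-\sigma\big).$$

As $N\to\infty$, binomial tail bounds show that $b(x)/x^2\to0$ uniformly on $(0,3\sigma]$, and that $a(x)\to0$ uniformly on $[5\sigma,1]$. On $[3\sigma,5\sigma]$ both terms of $p$ are positive. We may therefore fix $N$ so that $p(x)/x^2$ is a polynomial that is strictly positive on $[0,1]$.

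By Bernstein's theorem (see [21]), such a polynomial is a nonnegative combination of products $x^l(1-x)^{l'}$. Hence $\langle p(S)\rangle\ge0$ once $m$ is large. Since $V\preceq CS$, the other two terms add up to at least $c\langle V\rangle$. Finally, $\|u-\chi\|_{L^1}^2\lesssim\langle V\rangle$. We have proved our main result.

**Theorem 6.** *Let $\Omega=\mathbb R^d/\mathbb Z^d$ with $d\in\{2,3\}$, and let $g_1,\dots,g_k\in C^\infty(\Omega)$. Suppose that a minimizer $\chi$ of (1) is nondegenerate, or merely satisfies (8). Then there are a finite order $m_*$ and a constant $c>0$, depending on $g$, such that every lifted field of order $m\ge m_*$ satisfies*

$$E_m\ge E(\chi)+c\,\|u-\chi\|_{L^1}^2.$$

*In particular, the convex problem (6) has the same minimum as (1), and each of its minimizers has $u=\chi$.*

Applied to the lifts of segmentations, the theorem also shows that (8) and (3) are equivalent.

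## 5 Discussion

### 5.1 Noisy images

We now show that the hypothesis of Theorem 6 almost always holds. Let $\zeta_1,\zeta_2,\dots$ be smooth functions with dense span in $C(\Omega)$. By *smooth noise* we mean a series $\mathcal N=\sum_at_a\zeta_a$ that converges almost surely in $C^\infty$, where the coefficients $t_a$ are independent and have densities. An example is a Gaussian Fourier series whose variances are positive and decay rapidly. Its amplitude may be arbitrarily small.

**Theorem 7.** *Let $\Omega=\mathbb R^d/\mathbb Z^d$ with $d\in\{2,3\}$. Let $g_i\in C^\infty(\Omega)$, let $c_1,\dots,c_k$ be distinct, and let $\mathcal N$ be smooth noise. Almost surely, the problem with descriptors $g_i+c_i\mathcal N$ has a unique, nondegenerate minimizer, and (6) is exact at a finite order. In particular, this holds for the Mumford-Shah problem with intensities $c_i$ and image $I+\mathcal N$, for every $I\in C^\infty(\Omega)$ and every weight $\mu>0$.*

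*Proof.* Fix $a$ and all coefficients other than $t=t_a$. Write the energy as $E^t(v)=E^0(v)+tL(v)$, where $L(v)=\sum_ic_i\int\zeta_av_i$. The function $\Theta(t)=\min_vE^t(v)$ is concave and Lipschitz. It is therefore twice differentiable almost everywhere. For almost every $t$, there is $C>0$ with

$$\Theta(t+\tau)\ge\Theta(t)+\tau\Theta'(t)-C\tau^2\qquad\text{for all }\tau\in\mathbb R.$$

Any minimizer $\chi$ of $E^t$ has $L(\chi)=\Theta'(t)$. Since $E^t(v)+\tau L(v)\ge\Theta(t+\tau)$, optimizing over $\tau$ gives

$$E^t(v)-E^t(\chi)\ge\frac{(L(v)-L(\chi))^2}{4C}.$$

By Fubini's theorem, this holds almost surely for all $a$ simultaneously. This is (8), so Theorem 6 applies.

For the last claim, note that $\mu(c_i-I-\mathcal N)^2$ equals $\mu(c_i-I)^2-2\mu c_i\mathcal N$ plus a term that does not depend on the label. □

### 5.2 Convex relaxation over the simplex

The relaxation of Brown, Chan and Bresson reduces to $E_\triangle$ in the limit of large penalty parameters [4, Section 5.2]. The failure of $E_\triangle$ at a triple junction was observed numerically in [19, 5]. The estimates above show that it occurs at every junction.

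**Proposition 8.** *In the setting of Section 2, suppose that a minimizer $\chi$ of (1) has $\Sigma\ne\emptyset$. Then $\inf E_\triangle<E(\chi)$.*

*Proof.* Take a point of $\Sigma\setminus Z$ with labels $1,2,3$. Let $\zeta$ be a cutoff that equals $1$ near this point and vanishes near $Z$. Let $\omega$ be uniform in $[0,1]^k$, and let $\chi^{\tau,\omega}$ select the largest of the functions $f_i+\tau\zeta\omega_i$. By Section 4.3, its energy is at most $E(\chi)+C\tau^2$.

Let $u$ be the mean of these segmentations, and let $\mathbf m_{ij}$ be the mean of their oriented interface measures. Then $\nabla u_i=\sum_j\mathbf m_{ij}$, and $\sum_{i<j}\int|\mathbf m_{ij}|$ is at most their mean interface area.

Consider the set where $\zeta=1$ and $|f_{12}|,|f_{13}|\le\tau/4$. Its volume is at least $c\tau^2$. There $\mathbf m_{12}$ and $\mathbf m_{13}$ have densities of size at least $c/\tau$, directed along $\nabla f_{12}$ and $\nabla f_{13}$. These directions make an angle close to $60^\circ$. On this set, therefore,

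$$|\nabla u_1|\le|\mathbf m_{12}|+|\mathbf m_{13}|-c/\tau.$$

Hence $E_\triangle(u)\le E(\chi)+C\tau^2-c\tau$, which is less than $E(\chi)$ for small $\tau$. □

### 5.3 The generalized coarea formula

An analogue of (2) would express a relaxed energy as an average of energies of segmentations. By Proposition 8, no such formula can hold at a minimizer of $E_\triangle$ when the optimal segmentation has a junction. Under the hypotheses of Theorem 6, it does hold at the minimizers of $E_m$ for $m\ge m_*$, because every threshold $t\in(0,1)$ returns $\chi$.

The theorem also covers inexact solutions. If $m\ge m_*$ and $E_m\le E(\chi)+\eta$, then choosing the most probable label at each point gives a labeling within $C\sqrt\eta$ of $\chi$ in $L^1$. Finally, success can be recognized without knowing $m_*$. If a minimizer of $E_m$ has binary $u$, then $E(u)\le E_m\le E(\chi)$, so $u$ is a global solution.

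## 6 Conclusion

We have shown that the multi-phase piecewise constant Mumford-Shah problem, with prescribed intensities and smooth periodic data in two or three dimensions, is equivalent to a convex problem of finite order whenever its minimizer is nondegenerate. Under smooth noise this happens with probability one.

The result concerns exactness and not efficiency. The order $m_*$ is obtained by compactness, and the NP-hardness of the discrete problem suggests that it cannot be bounded independently of the data. We do not know how it grows with the fidelity weight. We also do not know whether a finite order suffices for degenerate minimizers, for rough data, or in higher dimensions.
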